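\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

\title{The local extremisers of a hypercontractive inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Friedgut's entropy proof of the hypercontractive inequality on $\{0,1\}^n$ uses the chain rule to reduce the problem to one pair of bits, and then finds the critical points of the resulting entropy functional. We ask what the critical points are before the reduction. For uniform $\eps$-correlated vectors with $0<\eps<1$, any exponents $p,q>1$ and any $n$, we show that every local minimum of the functional is global. Every other critical point has a direction of negative curvature, bounded away from zero independently of $n$. This is so although for $p=q<1+\eps$ the number of critical points grows at least doubly exponentially in $n$. More generally, for a product whose factors are strictly positive distributions on pairs of bits, or the standard noise on finite probability spaces, the local minima are exactly the products of local minima of the factors. For arbitrary factors this is false.
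\end{abstract}

\section{Introduction}
This note concerns the optimisation problem behind the hypercontractive inequality of Bonami \cite{Bonami}, Gross \cite{Gross} and Beckner \cite{Beckner}. Fix $\eps\in(0,1)$ and let $Q$ be the law of an \emph{$\eps$-correlated pair}: $X$ is uniform on $\{0,1\}^n$, and $Y$ is obtained by flipping each bit of $X$ independently with probability $\frac{1-\eps}{2}$. Write $T_\eps g(x)=E_Q[g(Y)\mid X=x]$. For $p,q>1$ and non-negative, non-zero functions $f,g$ let
\[
R(f,g)=\frac{E_Q[f(X)g(Y)]}{\|f\|_p\,\|g\|_q},
\]
the norms being taken with respect to the marginals of $Q$. The inequality says that $R\le1$ when $(p-1)(q-1)\ge\eps^2$. For the remaining exponents the maximum of $R$ is exponentially large in $n$.

The same problem can be posed in terms of relative entropy \cite{AG,CCE,Nair}. For a joint distribution $P$ of $(X,Y)$ let
\begin{equation}\label{eq:F}
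F(P)=D(P\|Q)-\frac1p\,D(P_X\|Q_X)-\frac1q\,D(P_Y\|Q_Y),
\end{equation}
with natural logarithms. Then $\min F=-\log\max R$. Friedgut \cite{Friedgut} proves that $F\ge0$ for $p=q=1+\eps$ in two steps. He first exposes the coordinates one at a time, which reduces the question to $n=1$. There $F$ is the function he calls $F_\delta$, and he shows by Lagrange multipliers that it has a single interior critical point.

The second step describes all critical points, but the first passes on only the global minimum. The chain rule compares a given $P$ with a product distribution that may be far away, so it does not say whether $P$ can be improved by a small change. Hence our question: \emph{what are the critical points of $F$ in dimension $n$, and can dependence between the coordinates create a new local minimum?} By a critical point we mean a strictly positive $P$ at which the derivative of $F$ along the probability simplex vanishes.

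\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$ and $p,q>1$, and let $Q$ be the law of an $\eps$-correlated pair in $\{0,1\}^n$.
\begin{enumerate}
\item If $(p-1)(q-1)\ge\eps^2$, then $Q$ is the only critical point of $F$.
\item If $(p-1)(q-1)<\eps^2$, then $F$ has exactly $2^n$ local minima. They are products over the coordinates, and all of them are global. At every other critical point $P$ there is a function $\psi$ with $E_P\psi=0$, $E_P\psi^2=1$ and
\[
\frac{d^2}{dt^2}F\big((1+t\psi)P\big)\Big|_{t=0}\le-c,
\]
where $c=c(\eps,p,q)>0$ does not depend on $n$.
\item If $p=q<1+\eps$, there is $\beta=\beta(\eps,p)>0$ such that for all large $n$ the function $F$ has at least $2^{2^{\beta n}}$ critical points. Only $3^n$ of them are products over the coordinates.
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks:}
\begin{itemize}
\item It is also true that every local maximum of $R$ is global. As a consequence, the nonlinear power method finds the norm of $T_\eps$ between any two Lebesgue spaces with exponents in $(1,\infty)$, from almost every positive starting point (Corollary \ref{cor:power}).
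\item The product structure does not depend on the symmetry of the cube. Let each coordinate carry either a strictly positive distribution on $\{0,1\}^2$, or the standard noise on a finite probability space. Then the local minima of $F$ are exactly the products of local minima of the coordinates, which now need not be global (Theorem \ref{thm:general}).
\item Some assumption on the coordinates is necessary. For $1<p=q<3/2$ there is a strictly positive distribution on a large alphabet whose square has a local minimum that is not a product (Proposition \ref{prop:plane}). The chain rule, in contrast, is valid for every product.
\end{itemize}

To prove part 2 we look at one bit while conditioning on all the others, rather than on a prefix. If the preferred value of the bit depends on the others, the log-sum inequality gives a direction in which $F$ is strictly concave. For biased bits we apply this to two independent copies of $P$, and the ``bit'' records which copy holds the 1. Part 3 comes from gluing together the minimisers indexed by the words of an error-correcting code.

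The closest earlier results are of three kinds. The first is nonlinear Perron--Frobenius theory, which begins with Boyd \cite{Boyd}. The strongest version we know, due to Gautier, Hein and Tudisco \cite{GHT}, gives uniqueness of the critical point and convergence of the power method under a condition on Birkhoff's contraction ratio. For $T_\eps$ the condition reads $(p-1)(q-1)>\tanh^2(n\artanh\eps)$. This is the right threshold for $n=1$, but it tends to $1$ as $n$ grows, and it never covers a case with several critical points. Secondly, Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{GSV} relate matrix norms to fixed points of tree recursions, and local optima to the stable fixed points. Lemma \ref{lem:lagrange} below is a form of this correspondence. For tensor products they use multiplicativity of the norm, which concerns the global optimum. Thirdly, the local additivity theorems of quantum information theory \cite{FGR,GF} show that a product of non-degenerate local minima is a local minimum. In our setting that direction follows at once from the chain rule. Our subject is the converse, which we have not found in the literature.

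Several of the tools are borrowed. Part 1 of the theorem, the easy part, adapts the uniqueness argument for the Ising model on a tree \cite[Chapter 12]{Georgii}. Salez and Youssef \cite{SY} similarly bound the logarithmic gradient of a log-Sobolev extremiser from its Euler--Lagrange equation. Comparing a solution of low Morse index with its mirror image is an idea of Pacella and Weth \cite{Pacella,PW} for elliptic equations, although our non-local operator needs different test functions. Passing to two copies of a global extremiser is a device of Lieb \cite{Lieb}, used in information theory by Geng and Nair \cite{GN}. The gluing follows the pattern of multibump constructions such as \cite{CZR}, with the dimension as the large parameter.

We leave two matters open. The count in part 3 is proved only for $p=q$, and we do not characterise all the distributions that may serve as factors in Theorem \ref{thm:general}.

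\section{Main Theorem}
\subsection{Lagrange multipliers}
Throughout, $a=p-1$ and $b=q-1$ are positive. A \emph{source} is a strictly positive distribution $Q$ of a pair $(X,Y)$ on two finite alphabets, each with at least two letters. The definitions of $R$ and of $F=F_Q$ make sense for every source. Let
\[
Tg(x)=E_Q[g(Y)\mid X=x],\qquad T^*f(y)=E_Q[f(X)\mid Y=y],
\]
and write $T(x,y)$ and $T^*(y,x)$ for the entries of these stochastic matrices. The \emph{maximal correlation} $\rho(P)$ is the largest correlation, under $P$, between a function of $X$ and a function of $Y$.

\begin{lemma}\label{lem:lagrange}
Let $Q$ be a source.
\begin{enumerate}
\item Local minima of $F$ and local maxima of $R$ are strictly positive.
\item A positive pair $(f,g)$ is critical for $R$ if and only if $Tg\propto f^a$ and $T^*f\propto g^b$. The formula $P\propto Qfg$ matches these pairs, up to scaling, with the critical points of $F$. For matching points $P_X\propto Q_Xf^p$, $P_Y\propto Q_Yg^q$ and $F(P)=-\log R(f,g)$.
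\item At a critical point, the minimum of $\frac{d^2}{dt^2}F((1+t\psi)P)|_{t=0}$ subject to $E_P\psi=0$, $E_P\psi^2=1$ depends only on $p$, $q$ and $\rho(P)$. It is non-increasing in $\rho(P)$ and has the sign of $\sqrt{ab}-\rho(P)$. At a local maximum of $R$ we have $\rho(P)\le\sqrt{ab}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $P$ has a zero, it has one at a cell $(x,y)$ where $P_X(x)$ and $P_Y(y)$ are not both zero. Moving mass $t$ to that cell changes $F$ by $Ct\log t+O(t)$ with $C\in\{1,1-\frac1p,1-\frac1q\}$, which is negative for small $t$. Raising a zero value of $f$ to $t$ increases the numerator of $R$ by order $t$ and the denominator by $O(t^p)$, and similarly for $g$. This proves part 1.

Differentiating $R$ gives the stated equations. Differentiating $F$ gives $P\propto Q\,(P_X/Q_X)^{1/p}(P_Y/Q_Y)^{1/q}$. The marginals of $Qfg$ are $Q_Xf\,Tg$ and $Q_Yg\,T^*f$, so the two conditions agree. Substitution in \eqref{eq:F} gives $F=-\log R$.

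For part 3, with expectations under $P$, the second derivative is
\[
E\psi^2-\tfrac1pE\big(E[\psi|X]\big)^2-\tfrac1qE\big(E[\psi|Y]\big)^2=1-\|A\psi\|^2,
\]
where $A\psi=(p^{-1/2}E[\psi|X],\,q^{-1/2}E[\psi|Y])$. Passing to the adjoint, and letting $\phi(X)$ and $\chi(Y)$ range over functions of mean zero,
\[
\|A\|^2=\max_{\phi,\chi}\frac{E(\phi+\chi)^2}{pE\phi^2+qE\chi^2}
=\max_{s,t\ge0}\frac{s^2+2\rho(P)st+t^2}{ps^2+qt^2}.
\]
This is below, equal to or above $1$ according as $\rho(P)$ is below, equal to or above $\sqrt{ab}$. Finally, at a critical pair,
\begin{equation}\label{eq:hessR}
\frac{d^2}{dt^2}\log R(fe^{t\phi},ge^{t\chi})\Big|_{t=0}=\Var(\phi+\chi)-p\Var\phi-q\Var\chi,
\end{equation}
which gives the last assertion.
\end{proof}

Call a critical point \emph{stable} if $\rho(P)\le\sqrt{ab}$. Thus local minima of $F$ and local maxima of $R$ are stable.

If $ab\ge1$ then $\frac1p+\frac1q\le1$, and $F$ is a non-negative combination of $D(P\|Q)$ and the two conditional divergences. It is then convex and vanishes only at $Q$, which is therefore the only critical point. So in classifying critical points we may assume that $ab<1$. In this case there is a unique scaling of $f$ and $g$ for which
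\begin{equation}\label{eq:EL}
Tg=f^a,\qquad T^*f=g^b,
\end{equation}
and we use it unless stated otherwise.

We will often single out one factor of a product source $Q\otimes Q'$. Then $T,T^*$ are the operators of $Q$, and $B,B^*$ are those of $Q'$. We write $X=(x,\xi)$ and $Y=(y,\eta)$. Given letters $x_1,x_2$ and $y_1,y_2$ of the first factor, put
\[
f_j=f(x_j,\cdot),\qquad g_j=g(y_j,\cdot),\qquad w_j=\sum_yT(x_j,y)\,g(y,\cdot).
\]
The first Lagrange equation for the product gives
\begin{equation}\label{eq:slice}
f_j^a=Bw_j .
\end{equation}
If there is no second factor, these are numbers and $B=1$.

\subsection{The uniform case}
Together with Lemma \ref{lem:lagrange}, the next theorem gives parts 1 and 2 of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:uniform}
Consider an $\eps$-correlated pair in $\{0,1\}^n$, where $\eps\in(0,1)$. If $ab\ge\eps^2$, its law is the only critical point. If $ab<\eps^2$, the one-bit problem has exactly three critical points: the law $P^0$ of the pair, and two others, $P^+$ and $P^-$. The $2^n$ products $P^\pm\otimes\dots\otimes P^\pm$ minimise $F$, the matching pairs maximise $R$, and every other critical point satisfies
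\begin{equation}\label{eq:gap}
\rho(P)\ge\min\Big\{\eps,\ \frac{1+\eps}{2\eps}\sqrt{ab}\Big\}>\sqrt{ab}.
\end{equation}
\end{theorem}

\begin{proof}
Let $P$ be critical. Single out a coordinate, take $x_1=y_1=1$ and $x_2=y_2=0$, and set
\[
h=\tfrac12\log(f_1/f_2),\qquad \tilde h=\tfrac12\log(g_1/g_2),\qquad \theta(t)=\artanh(\eps\tanh t).
\]
Since $w_1-w_2=\eps(g_1-g_2)$ and $w_1+w_2=g_1+g_2$, we have $w_1/w_2=e^{2\theta(\tilde h)}$. By \eqref{eq:slice}, each value of $e^{2ah}$ is an average of the values of $e^{2\theta(\tilde h)}$, with strictly positive weights. Likewise each value of $e^{2b\tilde h}$ is such an average of the values of $e^{2\theta(h)}$. Therefore
\begin{equation}\label{eq:maxmin}
\max h\le G(\max h),\qquad \min h\ge G(\min h),\qquad\text{where } G(t)=\tfrac1a\,\theta\big(\tfrac1b\,\theta(t)\big).
\end{equation}
The formula $\theta'(t)=\eps/(1+(1-\eps^2)\sinh^2t)$ shows that $\theta$ and $G$, which are odd and bounded, are increasing and are strictly concave on $[0,\infty)$. Also $G'(0)=\eps^2/(ab)$.

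If $ab\ge\eps^2$, then $G(t)<t$ for $t>0$, so \eqref{eq:maxmin} forces $h\equiv0$. This holds in every coordinate, so $f$ and $g$ are constant.

Now let $ab<\eps^2$. Then $G$ has exactly three fixed points, $0$ and $\pm t_*$. For $n=1$ the Lagrange equations say that $ah=\theta(\tilde h)$ and $b\tilde h=\theta(h)$, which gives the three critical points. For general $n$, suppose that $h\ge0$ and $h\not\equiv0$. The weights above are positive, so $\tilde h>0$ everywhere, and then $h>0$ everywhere. Now \eqref{eq:maxmin} gives $t_*\le\min h\le\max h\le t_*$. Hence, if $h$ does not take both signs, it is one of the constants $0,\pm t_*$, and $\tilde h$ is constant too.

If this happens in all coordinates, then $P$ is a product of copies of $P^0$, $P^+$ and $P^-$. If one of the factors is $P^0$, then $\rho(P)\ge\eps$.

It remains to treat a coordinate in which $h$ takes both signs. We do so in the generality needed later. Say that letters $x_1\ne x_2$ and $y_1\ne y_2$ of a source are \emph{twins} if there are $\kappa,\kappa'>0$ such that, for all functions $u$ and $v$,
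\[
Tv(x_1)-Tv(x_2)=\kappa\big(v(y_1)-v(y_2)\big),\qquad
T^*u(y_1)-T^*u(y_2)=\kappa'\big(u(x_1)-u(x_2)\big).
\]
Put $\alpha_j=T(x_j,y_j)$ and $\alpha_j'=T^*(y_j,x_j)$. Then $T(x_2,y_1)=\alpha_1-\kappa$ and $T(x_1,y_2)=\alpha_2-\kappa$, and the rows $x_1,x_2$ of $T$ agree in all other columns. The same holds for $T^*$. All entries are positive, so
\[
\gamma:=\min\{\alpha_1/\kappa,\ \alpha_2/\kappa,\ \alpha_1'/\kappa',\ \alpha_2'/\kappa'\}>1 .
\]

\begin{claim}\label{clm:cross}
Let $x_1,x_2,y_1,y_2$ be twins in a source $Q$, let $Q'$ be any source, and let $P$ be a critical point for $Q\otimes Q'$. If $f_1-f_2$ takes both signs, then $\rho(P)\ge\gamma\sqrt{ab}$.
\end{claim}

\begin{proof}[Proof of the claim]
Define two non-negative functions of $Y=(y,\eta)$ by
\[
\chi_1=\one_{y=y_1}\,\frac{w_1\log^+(w_1/w_2)}{\alpha_1g_1},\qquad
\chi_2=\one_{y=y_2}\,\frac{w_2\log^+(w_2/w_1)}{\alpha_2g_2}.
\]
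Define functions $\phi_1,\phi_2$ of $X$ in the same way, with $f,T^*,\alpha_j'$ in place of $g,T,\alpha_j$. Since $w_1-w_2=\kappa(g_1-g_2)$, the support of $\chi_1$ is $\{y=y_1,\ g_1>g_2\}$, and similarly for the other three. By \eqref{eq:slice} the function $g_1-g_2$ also takes both signs, so none of the four functions vanishes identically.

First we bound them from above. We have $w_j=\kappa g_j+w_0$ with a common $w_0>0$. The log-sum inequality therefore gives $w_1\log(w_1/w_2)\le\kappa g_1\log(g_1/g_2)$. Hence, on their respective supports,
\begin{equation}\label{eq:upper}
\gamma\chi_1\le\log(g_1/g_2)\qquad\text{and likewise}\qquad\gamma\phi_1\le\log(f_1/f_2).
\end{equation}

Next we bound a conditional expectation from below. With $\omega=1-\kappa/\alpha_2$,
\begin{equation}\label{eq:cond}
f_1^a\;E_P[\chi_1-\chi_2\mid X=(x_1,\cdot)]
=B\Big[w_1\log^+\frac{w_1}{w_2}-\omega\,w_2\log^+\frac{w_2}{w_1}\Big].
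\end{equation}
Comparing the two rows of $T$ entry by entry shows that $\omega w_2\le w_1$. So where $w_2>w_1$, the subtracted term is at most $w_1\log(w_2/w_1)\le w_2-w_1$. The bracket in \eqref{eq:cond} is thus at least $w_1\Lambda(w_2/w_1)$, where
\[
\Lambda(t)=\begin{cases}-\log t,&t\le1,\\ 1-t,&t\ge1.\end{cases}
\]
This function is convex. By Jensen's inequality and \eqref{eq:slice}, the right hand side of \eqref{eq:cond} is at least $f_1^a\Lambda(f_2^a/f_1^a)$. On the support of $\phi_1$ we have $f_1>f_2$, so there \eqref{eq:upper} gives
\[
E_P[\chi_1-\chi_2\mid X]\ \ge\ a\log(f_1/f_2)\ \ge\ \gamma a\,\phi_1 .
\]

Multiply by $\phi_1$ and take expectations under $P$. Writing $N_{ij}=E[\phi_i\chi_j]\ge0$, we obtain the first of the following inequalities. The others follow by exchanging $1$ with $2$, and $X$ with $Y$.
\begin{align*}
\gamma aE\phi_1^2&\le N_{11}-N_{12},&\gamma aE\phi_2^2&\le N_{22}-N_{21},\\
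\gamma bE\chi_1^2&\le N_{11}-N_{21},&\gamma bE\chi_2^2&\le N_{22}-N_{12}.
\end{align*}
For real $s,t$ let $\phi=s\phi_1+t\phi_2$ and $\chi=s\chi_1+t\chi_2$. Since $\phi_1\phi_2=\chi_1\chi_2=0$, the four inequalities give
\[
2E[\phi\chi]-\gamma\big(aE\phi^2+bE\chi^2\big)\ \ge\ (N_{12}+N_{21})(s+t)^2\ \ge\ 0 .
\]
Choose $(s,t)\ne(0,0)$ with $E\phi=0$. Then the covariance of $\phi$ and $\chi$ is $E[\phi\chi]\ge\gamma\sqrt{ab}\,\sqrt{E\phi^2E\chi^2}>0$, and their correlation is at least $\gamma\sqrt{ab}$.
\end{proof}

For an $\eps$-correlated pair of bits the two letters are twins, with $\kappa=\kappa'=\eps$ and $\gamma=\frac{1+\eps}{2\eps}$. So \eqref{eq:gap} holds at every critical point other than the $2^n$ products of $P^+$ and $P^-$. These products have a common value of $F$, by the symmetry that flips a coordinate in both $X$ and $Y$. The minimum of $F$ and the maximum of $R$ are attained at stable critical points, so they are attained at these products.
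\end{proof}

Here is the consequence for Boyd's power method \cite{Boyd}.

\begin{corollary}\label{cor:power}
Let $\eps\in(0,1)$, $p,q>1$ and $q'=q/(q-1)$. For a positive function $f$ on $\{0,1\}^n$, let $Sf$ be $\big(T_\eps[(T_\eps f)^{1/b}]\big)^{1/a}$, normalised in $L^p$. For Lebesgue-almost every positive $f$, the iterates $S^jf$ converge to a maximiser of $r(f)=\|T_\eps f\|_{q'}/\|f\|_p$.
\end{corollary}

\begin{proof}
The map $S$ sends the manifold $\Sigma=\{f>0:\|f\|_p=1\}$ into a compact subset of itself. For $f$ in that subset, let $g$ be $(T_\eps f)^{1/b}$ normalised in $L^q$, let $\tilde f=Sf$, and write $T_\eps g=\lambda\tilde f^a$. Then $r(f)=\lambda E[f\tilde f^a]$ and $r(\tilde f)\ge\lambda$. So, with constants uniform on the compact set,
\begin{align*}
r(\tilde f)-r(f)&\ge\lambda\,E\big[\tfrac1pf^p-\tfrac1p\tilde f^p-\tilde f^a(f-\tilde f)\big]\ge c\,\|\tilde f-f\|_2^2,\\
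\|\nabla r(f)\|_2&=\lambda\,\big\|\tilde f^a-E[f\tilde f^a]\,f^a\big\|_2\le C\,\|\tilde f-f\|_2 .
\end{align*}
By \cite[Theorem 3.2]{AMA}, a bounded sequence converges if a real analytic function increases strictly at each non-trivial step, by at least a constant times the length of the step times the norm of the gradient. We apply this in the coordinates $\log f$. Every orbit therefore converges to a fixed point of $S$, that is, to a critical point.

In these coordinates, modulo constants, the derivative of $S$ at a fixed point is $\phi\mapsto\frac1{ab}E_P[E_P[\phi|Y]|X]$. Its top eigenvalue is $\rho(P)^2/(ab)$, which by Theorem \ref{thm:uniform} exceeds $1$ unless the point is a maximiser. The derivative of $S$ is invertible everywhere on $\Sigma$, because $T_\eps$ is invertible. For a $C^1$ self-map of a manifold with invertible derivative, the points whose orbits converge to a fixed point having an eigenvalue of modulus greater than $1$ form a null set \cite[Theorem 2]{Lee}.
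\end{proof}

\subsection{The general (non-uniform) case}
A source is \emph{binary} if both alphabets have two letters. It is a \emph{resampling source} if
\[
Q(x,y)=\mu(x)\big(\eps\one_{x=y}+(1-\eps)\mu(y)\big)
\]
for some $\eps\in(0,1)$ and some strictly positive distribution $\mu$ on a finite set. This is the standard noise on that probability space.

\begin{theorem}\label{thm:general}
Let $p,q>1$, let $Q$ be a binary or resampling source, and let $Q'$ be any source. Then every stable critical point for $Q\otimes Q'$ has the form $P_1\otimes P'$.

Consequently, let $Q_1,\dots,Q_n$ be sources, all but at most one of them binary or resampling. Then the local minima of $F_{Q_1\otimes\dots\otimes Q_n}$ are exactly the products of local minima of the $F_{Q_i}$.
\end{theorem}

\begin{proof}
Let $P$ be a stable critical point. For the first assertion it suffices to show that $f$ is a function of $x$ times a function of $\xi$, since $g$ then factors by \eqref{eq:EL}.

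\medskip\noindent\emph{Binary sources.}
If $\det Q=0$, then $f$ does not depend on $x$. Otherwise relabel the letters $y$ so that $\det Q>0$. For any function $v$ on $\{0,1\}^2$,
\[
(T\otimes T)v(1,0)-(T\otimes T)v(0,1)=\det T\cdot\big(v(1,0)-v(0,1)\big),
\]
and similarly for $T^*$. So $(1,0)$ and $(0,1)$ are twins in $Q\otimes Q$.

Now $P\otimes P$ is a critical point for $(Q\otimes Q)\otimes(Q'\otimes Q')$, with functions $f\otimes f$ and $g\otimes g$. It is stable, because $\rho(P\otimes P)=\rho(P)$ by Witsenhausen's theorem \cite{Wits}. By Claim \ref{clm:cross} the function
\[
(\xi,\xi')\longmapsto f(1,\xi)f(0,\xi')-f(0,\xi)f(1,\xi')
\]
does not take both signs. It is antisymmetric, so it vanishes, and $f$ factors.

\medskip\noindent\emph{Resampling sources.}
Write $f_x=f(x,\cdot)$ and $g_x=g(x,\cdot)$. The Lagrange equations read
\begin{equation}\label{eq:resample}
f_x^a=\eps Bg_x+u,\qquad g_x^b=\eps B^*f_x+v,
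\end{equation}
with positive functions $u,v$ that do not depend on $x$. Any two letters are twins, so $f_x-f_{x'}$ does not take both signs. The matrices $B$ and $B^*$ are positive. Hence the pairs $(f_x,g_x)$ and $(f_{x'},g_{x'})$ are either equal, or one of them is strictly larger everywhere in both components.

We show that there are no three distinct letters $1,2,3$ with $f_1\ge f_2>f_3$. Suppose there are, and let $\phi=\log(f_2/f_3)>0$ and $\chi=\log(g_2/g_3)>0$. The log-sum inequality applied to \eqref{eq:resample} gives
\begin{equation}\label{eq:sub}
af_2^a\phi<\eps B(g_2\chi),\qquad bg_2^b\chi<\eps B^*(f_2\phi).
\end{equation}
These are strict because the terms $u$ and $v$ have ratio $1$ and the other terms do not. Let $E'$ denote expectation under $Q'$.

If $f_1>f_2$, let $\phi'=\log(f_1/f_2)>0$ and $\chi'=\log(g_1/g_2)>0$. The log-sum inequality with letter $1$ in place of letter $3$ gives $af_2^a\phi'\ge\eps B(g_2\chi')$ and $bg_2^b\chi'\ge\eps B^*(f_2\phi')$. Combining these with \eqref{eq:sub} yields the contradiction
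\[
aE'[f_2^p\phi\phi']<\eps E'[f_2g_2\phi'\chi]\le bE'[g_2^q\chi\chi']<\eps E'[f_2g_2\phi\chi']\le aE'[f_2^p\phi\phi'].
\]

If $f_1=f_2$, let $\sigma=\one_{\{1\}}/\mu(1)-\one_{\{2\}}/\mu(2)$, so that $T\sigma=\eps\sigma$. The functions $\Phi=\sigma(x)\phi(\xi)$ and $\Psi=\sigma(y)\chi(\eta)$ have mean zero under $P$. Up to a common positive factor, $E_P[\Phi\Psi]$, $E_P\Phi^2$ and $E_P\Psi^2$ are equal to
\[
\eps E'[f_2g_2\phi\chi],\qquad E'[f_2^p\phi^2],\qquad E'[g_2^q\chi^2].
\]
By \eqref{eq:sub}, $E_P[\Phi\Psi]$ exceeds both $aE_P\Phi^2$ and $bE_P\Psi^2$. Thus $\rho(P)>\sqrt{ab}$, contrary to stability.

It follows that there is a letter $c$ such that the pairs $(f_x,g_x)$ with $x\ne c$ all coincide. Merge those letters into one. This turns $Q$ into a resampling source on two letters, and \eqref{eq:resample} remains true. The new critical point is the image of $P$, and merging letters cannot increase the maximal correlation. So it is stable, and $f$ factors by the binary case.

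\medskip\noindent\emph{Local minima.}
$F$ is additive on product distributions, so if $P_1\otimes P'$ is a local minimum then so are $P_1$ and $P'$. Splitting off one binary or resampling factor at a time shows that every local minimum is a product of local minima.

For the converse we use the chain rule as in \cite{Friedgut}. Let $P$ be any law of $((X_1,X'),(Y_1,Y'))$. Since conditioning reduces entropy,
\[
F_{Q\otimes Q'}(P)\ \ge\ F_Q(P_{X_1Y_1})+E\,F_{Q'}(P_{X'Y'\mid X_1Y_1}).
\]
Let $P_1$ and $P'$ be local minima, and let $P$ be close to $P_1\otimes P'$. Then $P_{X_1Y_1}$ is close to $P_1$. As $P_1$ is strictly positive, all the conditional laws are close to $P'$. So the right hand side is at least $F_Q(P_1)+F_{Q'}(P')$. Induction on $n$ completes the proof.
\end{proof}

The theorem cannot be extended to all sources.

\begin{proposition}\label{prop:plane}
For $1<p=q<3/2$ there is a source $Q$ such that $F_{Q\otimes Q}$ has a strict local minimum that is not a product.
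\end{proposition}

\begin{proof}
Take a projective plane with $d$ points on each line, where $d$ is large. To begin with let $Q$ be uniform on the incident point--line pairs. It has zeros, but its marginals are positive, so the Lagrange equations for $R$ and formula \eqref{eq:hessR} still apply at positive $f,g$. The singular values of the incidence matrix are $d$ and $\sqrt{d-1}$, the first being simple, so $\rho(Q)=\sqrt{d-1}/d$.

Let $f$, on pairs of points, and $g$, on pairs of lines, equal $1$ on the diagonal and $\tau$ off it. This pair is critical for $Q\otimes Q$ exactly when
\[
\tau^a=\frac{1+(d^2-1)\tau}{d+d(d-1)\tau}.
\]
Fix $s$ with $2<s<1/a$. The left hand side is the smaller at $\tau=0$. At $\tau=d^{-s}$ it is the larger, since $d^{-sa}>2/d$. So there is a root in between, and for this root $\omega:=d^2\tau\to0$ as $d\to\infty$.

Let $P\propto(Q\otimes Q)fg$. Any two points lie on a common line. So, given any value of $X$, the probability that $Y$ is off the diagonal is at most $\omega$, and the same holds with $X$ and $Y$ exchanged. Let $\Delta$ be the event that both are on the diagonal, and let $\phi(X),\chi(Y)$ have mean zero and variance one. By Cauchy--Schwarz, $|E[\phi\chi\one_{\Delta^c}]|\le2\sqrt\omega$, and $|E[\phi\one_\Delta]|$ and $|E[\chi\one_\Delta]|$ are at most $\sqrt{2\omega}$. Conditioned on $\Delta$, the pair $(X,Y)$ is a copy of $Q$. Hence
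\[
\rho(P)\le2\sqrt\omega+\frac{\sqrt{d-1}}d+\frac{2\omega}{1-2\omega}<a
\]
for large $d$. By \eqref{eq:hessR}, $(f,g)$ is a strict local maximum of $R$ modulo scaling. As a matrix $f$ has rank greater than one.

Now perturb $Q$ slightly to make it strictly positive. Then $R$ has a local maximum nearby. By continuity its $f$ still has rank greater than one, and its maximal correlation is still less than $a$. By Lemma \ref{lem:lagrange} the matching distribution is a strict local minimum of $F$, and its $X$-marginal is not a product.
\end{proof}

\subsection{Counting the saddles}
We return to the cube and prove part 3 of Theorem \ref{thm:main}. A product is critical exactly when its factors are, so there are $3^n$ critical products.

\begin{theorem}\label{thm:count}
Let $\eps\in(0,1)$ and $1<p=q<1+\eps$. There is $\beta>0$ such that, for all large $n$, the functional $F$ of an $\eps$-correlated pair in $\{0,1\}^n$ has at least $2^{2^{\beta n}}$ critical points.
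\end{theorem}

\begin{proof}
Write $T=T_\eps$ and $k=1/a>1$. Constants below depend only on $\eps$ and $p$. A positive solution of
\begin{equation}\label{eq:u}
u=T(u^k)
\end{equation}
gives the critical pair $f=g=u^k$. Different solutions give different critical points, since $P_X\propto u^{k+1}$ and \eqref{eq:u} fixes the scale.

As $a=b$, the number $t_*$ in the proof of Theorem \ref{thm:uniform} is the positive root of $\theta(t)=at$, so the minimisers have $f=g$. They correspond to solutions $u_c$ of \eqref{eq:u}, indexed by $c\in\{0,1\}^n$, which are the translates of one product function.

Let $m$ be the multiple of counting measure for which each $\pi_c=u_c^{k+1}m$ is a probability measure, and let $\|\cdot\|$ be the norm of $L^{k+1}(m)$. The pair $(u_c^k,u_c^k)$ maximises $R$, and $k+1$ is the exponent conjugate to $p$. So $T$ has norm $1$ from $L^p(m)$ to $L^{k+1}(m)$. By H\"older's inequality,
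\begin{equation}\label{eq:holder}
\|T(v^{k-j}w^j)\|\le\|v\|^{k-j}\|w\|^j\qquad(v,w\ge0,\ 0\le j\le k).
\end{equation}
Let $L_ch=kT(u_c^{k-1}h)$ be the linearisation of the right hand side of \eqref{eq:u} at $u_c$.

\begin{claim}\label{clm:inverse}
$\|(I-L_c)^{-1}\|\le K$ for a constant $K$ independent of $n$ and $c$.
\end{claim}

\begin{proof}[Proof of the claim]
The map $\phi\mapsto u_c\phi$ is an isometry from $L^{k+1}(\pi_c)$ to $L^{k+1}(m)$. It turns $L_c$ into $kW$, where $W\phi=T(u_c^k\phi)/u_c$. The operator $W$ is a tensor product of reversible two-state Markov operators, each with second eigenvalue
\[
\lambda=\frac{\eps(1-\tanh^2t_*)}{1-\eps^2\tanh^2t_*}=\theta'(t_*)<\frac{\theta(t_*)}{t_*}=\frac1k .
\]
In other words, $W$ is the noise operator of the product measure $\pi_c$ with parameter $\lambda$. By the hypercontractive inequality for biased measures \cite[Chapter 10]{O}, such an operator is a contraction from $L^2$ to $L^{k+1}$ once its parameter is below a positive threshold. The threshold depends only on $k$ and on the smallest atom of a coordinate. Thus $W^{j_0}$ is such a contraction for a constant $j_0$. For $\phi$ of mean zero and $j\ge j_0$,
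\[
\|W^j\phi\|_{L^{k+1}(\pi_c)}\le\lambda^{j-j_0}\|\phi\|_{L^2(\pi_c)}\le\lambda^{j-j_0}\|\phi\|_{L^{k+1}(\pi_c)}.
\]
Since $k\lambda<1$, the series $\sum_j(kW)^j$ converges on functions of mean zero, uniformly in $n$. On constants $I-kW$ is multiplication by $1-k\ne0$.
\end{proof}

For small $\beta>0$ and large $n$, a greedy choice gives a code $\mathcal C\subseteq\{0,1\}^n$ with $M=\lceil2^{\beta n}\rceil+1$ words at mutual distance at least $n/4$. The one-bit minimiser is not constant, so there is a constant $\vartheta<1$ with
\[
\int(u_cu_{c'})^{(k+1)/2}\,dm=\vartheta^{\,\mathrm{dist}(c,c')}.
\]
Put $\zeta=(M\vartheta^{n/4})^{1/(k+1)}$. We will need $M^j\zeta\to0$ for finitely many exponents $j$ that depend only on $k$, and we take $\beta$ small enough for this.

Fix a non-empty $S\subseteq\mathcal C$ and let $U=U_S=\max_{c\in S}u_c$. We look for a solution of \eqref{eq:u} near $U$. Partition the cube into cells indexed by $c\in S$, so that $U=u_c$ on the cell of $c$. Let $e_c$ be the indicator of that cell and $\bar e_c=1-e_c$. Outside its cell $u_c$ is at most some other $u_{c'}$, so
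\begin{equation}\label{eq:tail}
\|\bar e_cu_c\|\le\zeta .
\end{equation}

First, $U$ almost solves the equation. By \eqref{eq:holder} and \eqref{eq:tail},
\[
\|T(U^k)-U\|=\Big\|\sum_{c\in S}\big(\bar e_cu_c-T(\bar e_cu_c^k)\big)\Big\|\le2M\zeta .
\]

Secondly, consider the linearisation $Lh=kT(U^{k-1}h)=\sum_{c\in S}L_c(e_ch)$. H\"older's inequality gives $|L_ch|\le k\,u_c^{1-a}\,(T|h|^k)^a$ pointwise. Hence $\|\bar e_cL_ch\|\le k\zeta^{1-a}\|h\|$. This bounds each term after the first on the right hand side of the identity
\[
(I-L_c)(e_ch)=e_c(I-L)h-\bar e_cL_c(e_ch)+\sum_{c'\ne c}e_cL_{c'}(e_{c'}h).
\]
Applying Claim \ref{clm:inverse} and summing over $c$ gives
\[
\|h\|\le KM\,\|(I-L)h\|+KM^2k\,\zeta^{1-a}\|h\|.
\]
So for large $n$ the operator $I-L$ is invertible, and $\|(I-L)^{-1}\|\le2KM$.

Thirdly, let $\nu=\min(k,2)>1$. By Taylor's theorem,
\[
\big||U+h|^k-U^k-kU^{k-1}h\big|\le C\big(|h|^k+U^{k-\nu}|h|^\nu\big).
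\]
Let $\mathcal R(h)=T(|U+h|^k)-T(U^k)-Lh$. Since $\|U\|\le M$, \eqref{eq:holder} gives $\|\mathcal R(h)\|\le2CM^k\|h\|^\nu$ whenever $\|h\|\le1$.

Set $r=8KM^2\zeta$. By the three estimates, the continuous map
\[
h\longmapsto(I-L)^{-1}\big(T(U^k)-U+\mathcal R(h)\big)
\]
sends the ball $\|h\|\le r$ into the ball of radius $r/2+4KCM^{k+1}r^\nu$, which is at most $r$ for large $n$. By Brouwer's theorem it has a fixed point $h$. Then $u=U+h$ satisfies $u=T(|u|^k)$. It is not zero, since $\|U\|\ge1>r$, so it is positive and solves \eqref{eq:u}.

Finally, suppose $c\in S\setminus S'$, and let $e$ be the indicator of the cell of $c$ in a partition for the whole code $\mathcal C$. By \eqref{eq:tail}, $\|eU_S\|\ge1-\zeta$ and $\|eU_{S'}\|\le M\zeta$. So $\|U_S-U_{S'}\|>2r$ for large $n$, and the $2^M-1$ non-empty subsets of $\mathcal C$ give different solutions.
\end{proof}

\begin{thebibliography}{99}
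\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, \emph{SIAM J. Optim.} 16 (2005).
\bibitem{AG} R. Ahlswede and P. G\'acs, Spreading of sets in product spaces and hypercontraction of the Markov operator, \emph{Ann. Probab.} 4 (1976).
\bibitem{Beckner} W. Beckner, Inequalities in Fourier analysis, \emph{Ann. of Math.} 102 (1975).
\bibitem{Bonami} A. Bonami, \'Etude des coefficients de Fourier des fonctions de $L^p(G)$, \emph{Ann. Inst. Fourier} 20 (1970).
\bibitem{Boyd} D. W. Boyd, The power method for $\ell^p$ norms, \emph{Linear Algebra Appl.} 9 (1974).
\bibitem{CCE} E. A. Carlen and D. Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities, \emph{Geom. Funct. Anal.} 19 (2009).
\bibitem{CZR} V. Coti Zelati and P. H. Rabinowitz, Homoclinic type solutions for a semilinear elliptic PDE on $\mathbb R^n$, \emph{Comm. Pure Appl. Math.} 45 (1992).
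\bibitem{Friedgut} E. Friedgut, An information-theoretic proof of a hypercontractive inequality, arXiv preprint, April 2015.
\bibitem{FGR} S. Friedland, G. Gour and A. Roy, Local extrema of entropy functions under tensor products, \emph{Quantum Inf. Comput.} 11 (2011).
\bibitem{GSV} A. Galanis, D. \v{S}tefankovi\v{c} and E. Vigoda, Inapproximability for antiferromagnetic spin systems in the tree non-uniqueness region, arXiv:1305.2902.
\bibitem{GHT} A. Gautier, M. Hein and F. Tudisco, Computing the norm of nonnegative matrices and the log-Sobolev constant of Markov chains, arXiv:2002.02447.
\bibitem{GN} Y. Geng and C. Nair, The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages, \emph{IEEE Trans. Inform. Theory} 60 (2014).
\bibitem{Georgii} H.-O. Georgii, \emph{Gibbs Measures and Phase Transitions}, de Gruyter, 1988.
\bibitem{GF} G. Gour and S. Friedland, The minimum entropy output of a quantum channel is locally additive, arXiv:1105.6122.
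\bibitem{Gross} L. Gross, Logarithmic Sobolev inequalities, \emph{Amer. J. Math.} 97 (1975).
\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, \emph{Math. Program.} 176 (2019).
\bibitem{Lieb} E. H. Lieb, Gaussian kernels have only Gaussian maximizers, \emph{Invent. Math.} 102 (1990).
\bibitem{Nair} C. Nair, Equivalent formulations of hypercontractivity using information measures, \emph{International Zurich Seminar on Communications}, 2014.
\bibitem{O} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{Pacella} F. Pacella, Symmetry results for solutions of semilinear elliptic equations with convex nonlinearities, \emph{J. Funct. Anal.} 192 (2002).
\bibitem{PW} F. Pacella and T. Weth, Symmetry of solutions to semilinear elliptic equations via Morse index, \emph{Proc. Amer. Math. Soc.} 135 (2007).
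\bibitem{SY} J. Salez and P. Youssef, Intrinsic regularity in the discrete log-Sobolev inequality, arXiv:2503.02793.
\bibitem{Wits} H. S. Witsenhausen, On sequences of pairs of dependent random variables, \emph{SIAM J. Appl. Math.} 28 (1975).
\end{thebibliography}

\end{document}
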